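# Edits Need No Coverage: Optimal Regret and Deployment Complexity for Learning from User Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast an agent can learn from user edits. Following Misra et al. [1], the user is an unknown Markov kernel whose stationary distribution is the target policy, and each draft is edited once. The guarantees of [1] either pay for coverage of the target, retain a bias, or require the policy class $\Pi$ to be closed under editing. We show that an agent that learns online needs none of these. If the user mixes at rate $\gamma$, the total KL-regularized regret is $O(\log|\Pi|/\gamma)$ times the cost scale, for every horizon. We prove a matching lower bound. A companion guarantee in Hellinger distance holds for arbitrary, changing users and misspecified classes. Neither upper bound uses the balance equation of [1]. That equation instead governs how often the agent must be redeployed. With balance, coverage-free learning takes exactly three deployments. Without it, reaching accuracy $\epsilon$ takes $\Theta(\gamma^{-1}\log(1/\epsilon))$ deployments.

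## 1 Introduction

People who use writing and coding assistants routinely repair the drafts they receive, and these repairs are a cheap source of training data [2]. Misra et al. [1] gave the first theory of this feedback. They convert an edit into a label, a preference, or a cost, and find that each conversion has a price. Supervised fine-tuning is biased, because an edit only partly repairs a draft. Preference learning and cost learning need the drafts to cover the optimal policy. Their online algorithm has regret $\tilde O(\sqrt T)$, and its analysis needs the policy class to be closed under editing. They leave optimal algorithms and weaker assumptions open.

Behind these problems is a basic question: is an edit more like a demonstration or more like a reward? From demonstrations, any finite class $\Pi$ can be learned at rate $\log|\Pi|/n$ [3]. From rewards or preferences, the agent must first discover good responses, which can take exponentially many trials. An edit seems to lie in between. It can reveal a response the agent would never have produced, but it depends on the draft through an unknown mechanism that may be far more complex than $\Pi$. The dependence cannot be removed by editing repeatedly, since a context may never return.

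We show that edits behave like demonstrations.

1. **An edit is worth order $\gamma$ demonstrations.** Here $\gamma$ is the user's mixing coefficient. The total squared Hellinger error is $O(\log|\Pi|/\gamma)$, with no model of the user, no coverage, and no bound on density ratios. The guarantee degrades optimally under misspecification (Theorems 1 and 3).
2. **The optimal regret is constant in $T$.** For the objective of [1], the regret is $O((c_{\max}+\beta)\log|\Pi|/\gamma)$. This is tight for large classes and weak regularization, even under their user model (Theorems 2 and 3).
3. **Three deployments are necessary and sufficient.** Under the balance equation, three batches of edits remove all dependence on coverage, while two batches can require exponentially many edits. Without balance, the number of batches is $\Theta(\gamma^{-1}\log(1/\epsilon))$ (Theorems 4 and 5).

Our online algorithms never estimate the user. They play a policy at which no possible edit favors the candidate policies on average. Stationarity then forces the actual edits to favor the true policy.

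## 2 Preliminary

**Notation.** The context set $\mathcal X$ is countable and the response set $\mathcal Y$ is finite. No upper bound depends on their sizes. A policy maps $\mathcal X$ to $\Delta(\mathcal Y)$, and $\Pi$ is a class of $N$ policies. We drop the context when it is fixed. We write $\mu[g]=\sum_y\mu(y)g(y)$, use $0/0=0$, and define

$$H^2(\mu,\pi)=\sum_y\big(\sqrt{\mu(y)}-\sqrt{\pi(y)}\big)^2,\qquad L(\mu,\pi)=\sum_y\frac{(\mu(y)-\pi(y))^2}{\mu(y)+\pi(y)}.$$

The triangular discrimination $L$ is convex. It satisfies $H^2\le L\le2$ and $\|\mu-\pi\|_{\rm TV}^2\le L/2$.

**Learning from edits.** In round $t$ the agent holds a policy $\mu_t$, sees a context $x_t\sim\rho$, and drafts $y_t\sim\mu_t(\cdot\mid x_t)$. The user returns $y_t'\sim q(\cdot\mid x_t,y_t)$. Both $\rho$ and $q$ are unknown. We write $\mu q$ for the law of the edit when the draft has law $\mu$. The target policy is $\pi_\star$, and $D(\pi,\pi_\star)=\mathbb E_{x\sim\rho}\|\pi(\cdot\mid x)-\pi_\star(\cdot\mid x)\|_{\rm TV}$.

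**Regularized objective.** In [1], an edit has a cost in $[0,c_{\max}]$, and $c(x,y)$ is the expected cost of draft $y$. The target is

$$\pi_\star(y\mid x)\propto\pi_{\rm ref}(y\mid x)\,e^{-c(x,y)/\beta},\tag{1}$$

where we take $\pi_{\rm ref}$ to have full support. This policy minimizes $J_\beta(\pi)=\mathbb E_\pi[c+\beta\log(\pi/\pi_{\rm ref})]$. The regret is

$$\mathrm{Reg}_T=\sum_{t\le T}\big(J_\beta(\mu_t)-J_\beta(\pi_\star)\big)=\beta\sum_{t\le T}\mathbb E_{x\sim\rho}\,\mathrm{KL}(\mu_t\|\pi_\star).$$

We set $B=c_{\max}/\beta$. The coverage coefficient $\max\pi_\star/\pi_{\rm ref}$ can be exponential in $B$.

**Deployments.** In one deployment, the agent fixes a policy and collects $n$ independent triples $(x,y,y')$ with it. A $K$-deployment learner chooses each policy from the earlier data and finally outputs a policy $\hat\pi$. Offline learning is one deployment of $\pi_{\rm ref}$.

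## 3 Coverage-Free Learning from User Edits

### 3.1 Online Learning

Both online algorithms start from $w_1(\pi)=1/N$. They give each policy a score $G_t(\pi)$ and apply the Prod update [4]:

$$w_{t+1}(\pi)=w_t(\pi)\big(1+\eta\,G_t(\pi)\big).\tag{2}$$

All formulas below apply separately in each context, and scores are computed at $x_t$.

**Algorithm 1 (Barycenter).** Set $\eta=1/17$ and play

$$\mu_t\in\arg\min_{\mu\in\Delta(\mathcal Y)}\sum_\pi w_t(\pi)L(\mu,\pi).$$

Use the score

$$G_t(\pi)=d_\pi(y_t')^2-d_\pi(y_t)^2,\qquad d_\pi=\frac{\pi}{\pi+\mu_t}.$$

**Algorithm 2 (Geometric mixture).** First discard every policy for which $\log(\pi/\pi_{\rm ref})$ varies over $\mathcal Y$ by more than $B$ in some context. The policy (1) survives. Set $\eta=1/(6(1+B))$, let $\bar w_t$ be the normalized weights, and use

$$\mu_t\propto\prod_\pi\pi^{\bar w_t(\pi)},\qquad G_t(\pi)=\log\frac{\pi(y_t')}{\mu_t(y_t')}-\log\frac{\pi(y_t)}{\mu_t(y_t)}.$$

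This score is the DPO margin [5] with the current policy as the reference. Neither algorithm needs to know $\gamma$.

### 3.2 Learning with Few Deployments

We use a subroutine $\mathrm{Cover}(C)$ that reads pairs $(x_i,y_i')_{i\le n}$. It starts with weights $1/N$. At step $i$ it forms the weighted average $\nu_i$ of the policies. It then doubles the weight of every $\pi$ with $\pi(y_i'\mid x_i)>\frac C2\nu_i(y_i'\mid x_i)$. It returns $\frac1n\sum_i\nu_i$.

**Algorithm 3 (Three deployments).** Let $C_1=192/(\gamma^2\epsilon)$ and $C_2=C_1^2$.

1. Deploy any policy $\mu_1$, or use existing logs. Run $\mathrm{Cover}(C_1)$ on the edits to get $\mu_2$.
2. Deploy $\mu_2$. Run $\mathrm{Cover}(C_2)$ on the edits to get $\mu_3$.
3. Deploy $\mu_3$ and output $\hat\pi\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\hat Z(\pi,\pi')$.

Here $\hat Z$ is the average over the third deployment of

$$Z(\pi,\pi')=1+\frac{\pi(y)}{\mu_3(y)}\mathbf 1\{\pi(y)\le C_2\mu_3(y)\}\big(\mathbf 1_A(y')-\mathbf 1_A(y)-1\big),$$

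where $A=\{z:\pi'(z\mid x)>\pi(z\mid x)\}$. The statistic tests whether edits move mass from $\pi$ toward $\pi'$. It also charges $\pi$ for the mass that $\mu_3$ fails to cover.

## 4 Theoretical Analysis

### 4.1 Setup and Assumptions

The *mixing coefficient* of a kernel on $\mathcal Y$ is

$$\gamma(q)=1-\max_{y,z}\|q(\cdot\mid y)-q(\cdot\mid z)\|_{\rm TV}.$$

**Assumption 1 (Stationary target).** We have $\pi_\star\in\Pi$, and $\pi_\star q=\pi_\star$ in every context.

**Assumption 2 (Mixing).** In every context, $\gamma(q)\ge\gamma>0$.

**Assumption 3 (Balance).** In every context, $\pi_\star(y)q(y'\mid y)=\pi_\star(y')q(y\mid y')$ for all $y,y'$.

By the *original model* we mean the following conditions from [1]. The target is (1) and lies in $\Pi$, balance holds, and every draft is edited to the mode of $\pi_\star$ with probability at least $\gamma$. These conditions imply Assumptions 1–3.

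We omit the further condition of [1] that $\pi q\in\Pi$. Imposed for every $\pi$ in a finite class, it is very strong. The sequence $\pi q^k$ stays in $\Pi$ and converges to $\pi_\star$, so it reaches $\pi_\star$. Balance makes $q$ diagonalizable, so already $\pi q=\pi_\star$, and edits are exact demonstrations.

### 4.2 Results

All proofs are in Appendix A. The first result uses none of the assumptions.

**Theorem 1 (Arbitrary users).** Let the context $x_t$ and the user's kernel $q_t$ be chosen adversarially in each round, before the draft is sampled. Let $\sigma_t$ be a stationary distribution of $q_t$. For each $\pi\in\Pi$, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$,

$$\sum_{t\le T}\gamma(q_t)\,H^2\big(\mu_t(\cdot\mid x_t),\sigma_t\big)\le544\log\frac N\delta+290\sum_{t\le T}H^2\big(\pi(\cdot\mid x_t),\sigma_t\big).$$

Under Assumptions 1 and 2 the total error is therefore $O(\gamma^{-1}\log(N/\delta))$. The case $\gamma=1$ is learning from demonstrations.

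The next result also covers users who make only local changes. Let $\kappa$ be any positive constant such that, in every context and for every full-support $\mu$,

$$(\mu q-\mu)\big[\log(\pi_\star/\mu)\big]\ge\kappa\,\mathrm{KL}(\mu\|\pi_\star).\tag{3}$$

This is the modified log-Sobolev inequality [6].

**Theorem 2 (Constant regret).** Suppose the target is (1), and Assumption 1 and (3) hold. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$,

$$\mathrm{Reg}_T\le\frac{12(c_{\max}+\beta)}{\kappa}\log\frac N\delta.$$

Under Assumption 2 one may take $\kappa=\gamma$.

For example, suppose a response has $m$ parts that are independent under $\pi_\star$, and the user resamples one random part from its law under $\pi_\star$. Then $\gamma$ can be zero, but (3) holds with $\kappa=1/m$. Appendix A.3 also extends the theorem to $d$-dimensional log-linear classes, with $1+d\log(T+1)$ in place of $\log N$.

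**Theorem 3 (Optimality).**

(a) Let $\gamma\le1/200$, $N\ge\gamma^{-4}$ and $B\ge20\log(1/\gamma)$. There is a class of $N$ policies and a horizon $T_0=\Theta(\gamma^{-1}\log N)$ with the following property. For every learner, some instance of the original model has, for all $T\ge T_0$,

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{c_{\max}T_0}{10},\qquad\mathbb E\sum_{t\le T}H^2\big(\mu_t(\cdot\mid x_t),\pi_\star(\cdot\mid x_t)\big)\ge\frac{T_0}4.$$

(b) In the setting of Theorem 1, with $N=2$ and $\gamma(q_t)\ge\gamma$, every learner can be forced to have expected total $H^2$ error at least $T/4$, while a fixed policy in $\Pi$ has expected total error at most $2\gamma T$.

Part (a) shows that the minimax regret in this range is $\Theta(c_{\max}\gamma^{-1}\log N)$. Part (b) shows that a factor $1/\gamma$ on the misspecification error is unavoidable.

**Theorem 4 (Deployments with balance).**

(a) Under Assumptions 1–3, Algorithm 3 with $n=O(\gamma^{-6}\epsilon^{-4}\log(2N/\delta))$ achieves $D(\hat\pi,\pi_\star)\le\epsilon$ with probability at least $1-\delta$.

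(b) For every $M\ge2$, there are instances of the original model with $\gamma=1/8$, $N=2M^2$ and $B=\frac43\log(60M)$ with the following property. A two-deployment learner that achieves $D(\hat\pi,\pi_\star)\le1/25$ with probability $2/3$ on each instance needs $n\ge M/12$.

**Theorem 5 (Deployments without balance).**

(a) Under Assumptions 1 and 2, $K=\lceil\gamma^{-1}\log(2/\epsilon^2)\rceil$ deployments of size $n=O(\gamma^{-2}\epsilon^{-4}\log(2NK/\delta))$ achieve $D(\hat\pi,\pi_\star)\le\epsilon$ with probability at least $1-\delta$.

(b) Suppose $(1-\gamma)^{K+1}\ge2\epsilon$. For every $M$, there are instances satisfying Assumptions 1 and 2 with $N=M^{K+1}$ such that every $K$-deployment learner, on some instance, achieves $D(\hat\pi,\pi_\star)\le\epsilon$ with probability at most $(Kn+1/\epsilon)/M$.

**Discussion of trade-offs.** Fix $\gamma\le1/8$ and $\epsilon\le1/25$. Call a learner coverage-free if it succeeds with probability $2/3$ using a number of edits that is polylogarithmic in $N$ and otherwise depends only on $\gamma$ and $\epsilon$. Theorems 4 and 5 show that such a learner needs exactly $3$ deployments with balance, and $\Theta(\gamma^{-1}\log(1/\epsilon))$ without it. Balance thus saves deployments, although it does not improve the minimax online regret.

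The instances of Theorem 4(b) also separate feedback types. Three deployments learn them from $O(\log M)=O(B)$ edits. Any offline method needs $\Omega(M)=e^{\Omega(B)}$ edits, however it combines labels, preferences and costs. A fully adaptive agent also needs $\Omega(M)$ rounds if it sees only edit costs and Bradley–Terry comparisons between its own responses (Appendix A.5).

## 5 Conclusion and Limitations

An agent that can redeploy learns from edits without paying for coverage. Online, its worst-case rate matches that of learning from demonstrations, up to the user's mixing coefficient.

Our results are statistical. The algorithms keep a weight for each policy and sample from globally normalized distributions. We make no claim of computational efficiency and report no experiments. Theorem 3(a) covers only the stated parameter range, and we have not optimized the powers of $\gamma$ and $\epsilon$ in the batch sizes. Finally, Theorem 1 tracks the user's stationary distribution. Whether that is what a real user wants is a modeling question.

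## Appendix A. Proofs

### A.1 General Results

We use the following theorem of Cohen et al. [7]. For every kernel $q$ on a finite set and every $f$-divergence,

$$D_f(\mu q\|\pi q)\le(1-\gamma(q))\,D_f(\mu\|\pi).\tag{4}$$

We apply it to total variation, KL and $L$. Below, $\mathbb E_t$ is conditional expectation given the past.

**Lemma 1 (Weights).** In (2), suppose all factors are positive and $\sum_\pi w_t(\pi)G_t(\pi)\le0$ almost surely. Fix $\pi$, and suppose

$$\mathbb E_t\big[(1+\eta G_t(\pi))^{-1}\big]\le1-\eta a_t$$

for a predictable sequence $a_t$. Then with probability at least $1-\delta$, we have $\sum_{t\le T}a_t\le\eta^{-1}\log(N/\delta)$ for all $T$.

*Proof.* The total weight never increases, so $W_T=\prod_{t\le T}(1+\eta G_t(\pi))\le N$. Since $1-u\le e^{-u}$, the process $\exp(\eta\sum_{t\le T}a_t)/W_T$ is a nonnegative supermartingale starting at $1$. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$. ∎

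### A.2 Arbitrary Users

Let $h(a,b)=ab/(a+b)$, so that $L(\mu,\pi)=2-4\sum_yh(\mu(y),\pi(y))$. For $a,b\ge0$ and real $u$,

$$au^2+b(1-u)^2=h(a,b)+(a+b)\Big(u-\frac b{a+b}\Big)^2.\tag{5}$$

**Lemma 2 (No edit favors the average policy).** In Algorithm 1, $\sum_\pi w_t(\pi)G_t(\pi)\le0$ whenever $\mu_t(y_t)>0$, whatever $y_t'$ is.

*Proof.* The distribution $\mu_t$ maximizes $\sum_\pi w_t(\pi)\sum_yh(\mu(y),\pi(y))$. For each $b\ge0$, the derivative of $h(\cdot,b)$ on $[0,\infty)$ is $(b/(a+b))^2$. Moving a small mass from $y_t$ to $y_t'$ is feasible. The derivative in that direction is $\sum_\pi w_t(\pi)G_t(\pi)$, which must be nonpositive. ∎

For the next two lemmas, fix distributions $\mu,\pi$ and a kernel $q$. Put

$$d=\frac\pi{\pi+\mu},\qquad s(y)=\sum_{y'}q(y'\mid y)\big(d(y')-d(y)\big)^2,\qquad S=(\mu+\pi)[s].$$

**Lemma 3 (Edit identity).** For all distributions $p,p'$,

$$(p-\mu)[d^2]+(p'-\pi)[(1-d)^2]\ge\tfrac14\big(L(\mu,\pi)-L(p,p')\big).\tag{6}$$

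Moreover,

$$(\mu q-\mu)[d^2]+(\pi q-\pi)[(1-d)^2]=S\ge\tfrac14\gamma(q)L(\mu,\pi).\tag{7}$$

*Proof.* Apply (5) with $u=d(y)$ and sum over $y$. This gives

$$p[d^2]+p'[(1-d)^2]\ge\sum_yh(p(y),p'(y)),$$

with equality when $(p,p')=(\mu,\pi)$. Subtracting the equality case proves (6).

Next apply (5) with $a=\mu(y)$, $b=\pi(y)$ and $u=d(y')$. Multiply by $q(y'\mid y)$ and sum over $y,y'$ to get

$$\mu q[d^2]+\pi q[(1-d)^2]=\sum_yh(\mu(y),\pi(y))+S.$$

Subtracting the same equality case gives the identity in (7). The inequality follows from (6) with $(p,p')=(\mu q,\pi q)$, together with (4). ∎

**Lemma 4 (Edits favor nearly stationary policies).** Let $\sigma q=\sigma$ and $\xi=H^2(\pi,\sigma)$. Draw $y\sim\mu$ and $y'\sim q(\cdot\mid y)$, and let $G=d(y')^2-d(y)^2$. Then

$$\mathbb EG\ge S/2-9\xi,\qquad\mathbb EG^2\le4S.$$

*Proof.* Since $d$ takes values in $[0,1]$, we have $|G|\le2|d(y')-d(y)|$. This gives the second claim.

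For the first, let $g(y)=\sum_{y'}q(y'\mid y)\big((1-d(y'))^2-(1-d(y))^2\big)$. By (7), $\mathbb EG=S-\pi[g]$. We have $|g|\le1$ and $g^2\le4s$, and stationarity gives $\sigma[g]=0$. Pointwise,

$$|\pi-\sigma|\le2\sqrt\pi\,\big|\sqrt\pi-\sqrt\sigma\big|+\big(\sqrt\pi-\sqrt\sigma\big)^2.$$

By Cauchy–Schwarz,

$$|\pi[g]|=|(\pi-\sigma)[g]|\le2\sqrt{\xi\,\pi[g^2]}+\xi\le4\sqrt{\xi S}+\xi\le S/2+9\xi.\qquad∎$$

**Proof of Theorem 1.** Include $x_t$, $q_t$ and $\sigma_t$ in the conditioning of $\mathbb E_t$. Let $S_t$ and $\xi_t$ be the quantities above in round $t$. For $|G|\le1$ and $\eta=1/17$,

$$\frac1{1+\eta G}=1-\eta G+\frac{\eta^2G^2}{1+\eta G}\le1-\eta G+\frac{\eta G^2}{16}.$$

By Lemmas 2 and 4, Lemma 1 applies with $a_t=S_t/4-9\xi_t$. Using (7) and $L\ge H^2$, we obtain

$$\sum_{t\le T}\gamma(q_t)H^2(\mu_t,\pi)\le272\log\frac N\delta+144\sum_{t\le T}\xi_t.$$

The theorem follows from $H^2(\mu_t,\sigma_t)\le2H^2(\mu_t,\pi)+2\xi_t$ and $\gamma(q_t)\le1$. ∎

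### A.3 Regularized Regret

**Proof of Theorem 2.** The function $\sum_\pi\bar w_t(\pi)\log(\pi/\mu_t)$ is constant on $\mathcal Y$, so $\sum_\pi w_t(\pi)G_t(\pi)=0$. Both $\log(\pi/\pi_{\rm ref})$ and $\log(\mu_t/\pi_{\rm ref})$ vary by at most $B$. Hence $|G_t(\pi)|\le2B$ and $|\eta G_t(\pi)|\le1/3$.

Let $G=G_t(\pi_\star)$. In each context, stationarity gives the Hatano–Sasa identity [8]:

$$\mathbb E\,e^{-G}=\sum_{y,y'}\pi_\star(y)q(y'\mid y)\frac{\mu_t(y')}{\pi_\star(y')}=\sum_{y'}\mu_t(y')=1.$$

For $u\le0$ we have $e^{-u}-1+u\ge u^2/2$. For $u\ge0$ we have $e^{-u}\ge(2-u)/(2+u)$, which rearranges to $e^{-u}-1+u\ge u^2/(2+u)$. Therefore $\mathbb EG^2\le(2+2B)\,\mathbb EG$.

Now let $\mathbb E_t$ also average over $x_t$. Then

$$\mathbb E_t\frac1{1+\eta G}\le1-\eta\,\mathbb E_tG+\tfrac32\eta^2(2+2B)\,\mathbb E_tG=1-\tfrac\eta2\,\mathbb E_tG.$$

By (3), $\mathbb E_tG\ge\kappa\,\mathbb E_x\mathrm{KL}(\mu_t\|\pi_\star)$. Lemma 1 gives

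$$\sum_{t\le T}\mathbb E_x\mathrm{KL}(\mu_t\|\pi_\star)\le\frac{12(1+B)}\kappa\log\frac N\delta.$$

Multiplying by $\beta$ proves the regret bound. Finally, the left side of (3) equals

$$\mathrm{KL}(\mu\|\pi_\star)-\mathrm{KL}(\mu q\|\pi_\star)+\mathrm{KL}(\mu q\|\mu).\tag{8}$$

Under Assumption 2, this is at least $\gamma\,\mathrm{KL}(\mu\|\pi_\star)$ by (4). ∎

**Local edits.** In the example with $m$ parts, convexity and Han's inequality for relative entropy give $\mathrm{KL}(\mu q\|\pi_\star)\le(1-1/m)\mathrm{KL}(\mu\|\pi_\star)$. Then (8) gives $\kappa=1/m$.

**Log-linear classes.** Let $\pi_\theta\propto\pi_{\rm ref}\,e^{\langle\theta,\phi(x,y)\rangle}$ for $\theta$ in a convex body $\Theta\subset\mathbb R^d$. Suppose every exponent varies over $\mathcal Y$ by at most $B$, and $\pi_\star=\pi_{\theta_\star}$ with $\theta_\star\in\Theta$. Run Algorithm 2 from the uniform measure on $\Theta$.

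Each factor $1+\eta G_t(\theta)$ is positive and affine in $\theta$. Following [10], put $\alpha=1/(T+1)$. The set $(1-\alpha)\theta_\star+\alpha\Theta$ has measure $\alpha^d$, and on it $W_T(\theta)\ge(1-\alpha)^TW_T(\theta_\star)\ge W_T(\theta_\star)/e$. The total weight is $1$, so $W_T(\theta_\star)\le e(T+1)^d$. This replaces the bound $W_T\le N$ in Lemma 1.

### A.4 Online Lower Bounds

**Proof of Theorem 3(a).** *The instances.* Let $M=\lfloor1/(2\gamma)\rfloor\ge100$, $\mathcal Y=[M]$ and $\mathcal X=[M]^N$. Take $\rho$ and $\pi_{\rm ref}$ uniform, and let every nonempty edit cost $c_{\max}$. In instance $j\in[N]$, the response $x(j)$ is *good* in context $x$, and all others are *bad*.

By the intermediate value theorem, some $b\in[B/4,B/2]$ solves $b=(1-e^{-b})B/2$. Put $a=e^{-b}$. The user edits a bad draft with probability $1/2$ and the good draft with probability $a/2$. An edited draft is replaced by a uniformly random different response.

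The expected costs of bad and good drafts differ by $(1-a)c_{\max}/2=\beta b$. So the policy (1), which we call $\pi_j$, gives relative weight $1$ to the good response and $a$ to each bad one. Balance holds, and every draft leads to the good response with probability at least $1/(2(M-1))\ge\gamma$. Let $\Pi=\{\pi_j\}_{j\le N}$.

*Few drafts are good.* Put $k=\lfloor\frac18\log_2N\rfloor\ge3$ and $T_0=\lfloor Mk/20\rfloor\ge5k$. Let $E_j$ be the event that $y_t=x_t(j)$ in at least $k$ of the first $T_0$ rounds.

Let $P_j$ be the law of the interaction in instance $j$. Let $P_0$ be its law when the user treats every draft as bad. The likelihood ratio of a round is $1$ if $y_t\ne x_t(j)$, and at most $2$ otherwise. Stopping at the $k$-th round with $y_t=x_t(j)$ gives $P_j(E_j)\le2^kP_0(E_j)$.

For a fixed sequence of drafts, the indicators of $E_1,\dots,E_N$ are independent functions of the contexts. Each has mean at most $(eT_0/(Mk))^k\le(e/20)^k$. There are $M^{T_0}$ such sequences, so Hoeffding's maximal inequality gives

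$$\frac1N\sum_jP_0(E_j)\le\Big(\frac e{20}\Big)^k+\sqrt{\frac{T_0\log M}{2N}}.$$

We have $2^k\le N^{1/8}$ and $T_0\log M\le kM^2/20\le N^{5/8}/20$. Therefore

$$\frac1N\sum_jP_j(E_j)\le\Big(\frac e{10}\Big)^3+\frac1{\sqrt{40}}<\frac14.$$

In some instance $j$, the expected number of bad drafts is thus at least $\frac34(T_0-k)\ge0.6\,T_0$.

*The losses.* In every context, $\mathrm{KL}(\mu\|\pi_j)\ge b\,\mu(\text{bad})-\log M$. Since $b\ge B/4$ and $\log M\le B/20$,

$$\mathbb E\,\mathrm{Reg}_{T_0}\ge\beta T_0(0.15B-0.05B)=c_{\max}T_0/10.$$

Also $H^2(\mu,\pi_j)\ge\mu(\text{bad})/2-\pi_j(\text{bad})$, and $\pi_j(\text{bad})\le Ma\le M^{-4}$. This gives the Hellinger bound. Both totals are nondecreasing in $T$. ∎

**Proof of Theorem 3(b).** Take one context, $\mathcal Y=\{0,1\}$, and the class of point masses $\Pi=\{\delta_0,\delta_1\}$. Put $p=\gamma/(1+\gamma)$. In world $i$, the kernel $q_t$ is drawn independently in each round:

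- With probability $1-p$, it outputs $i$ with probability $\gamma$ and otherwise keeps the draft. Then $\sigma_t=\delta_i$.
- With probability $p$, it always outputs $1-i$. Then $\sigma_t=\delta_{1-i}$.

Both kernels have mixing coefficient at least $\gamma$. The policy $\delta_i$ has expected total error $2pT\le2\gamma T$. Since $(1-p)\gamma=p$, the observations have the same law in both worlds. Every $\mu$ satisfies $H^2(\mu,\delta_0)+H^2(\mu,\delta_1)\ge4-2\sqrt2>1$. So in one world the learner's expected error is at least $(1-p)T/2\ge T/4$. ∎

### A.5 Deployments with Balance

**Lemma 5 (Cover).** Run $\mathrm{Cover}(C)$ on $n\ge C\log(N/\delta)$ independent pairs from any law $P$. For each $\pi\in\Pi$, with probability at least $1-\delta$, the output $\nu$ satisfies $P\big(\pi(y\mid x)>C\nu(y\mid x)\big)\le12/C$.

*Proof.* By Markov's inequality, at most a $2/C$ fraction of the weight is doubled at each step. Let $I_i$ indicate that $\pi$ is doubled at step $i$. Then $2^{\sum_iI_i}\le Ne^{2n/C}$.

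Let $r_i=\mathbb E_iI_i=P(\pi>\frac C2\nu_i)$. We have $\mathbb E_i2^{-I_i}\le e^{-r_i/2}$, so $e^{\sum_ir_i/2}\,2^{-\sum_iI_i}$ has mean at most $1$. With probability at least $1-\delta$ it is at most $1/\delta$, and then

$$\sum_ir_i\le2\log(N/\delta)+4n/C\le6n/C.$$

Wherever $\pi>C\nu$, at least half of the indices satisfy $\pi>\frac C2\nu_i$. Hence $P(\pi>C\nu)\le\frac2n\sum_ir_i\le12/C$. ∎

**Proof of Theorem 4(a).** Let $\alpha=\gamma\epsilon/4$. We allow failure probability $\delta/3$ in each step.

*Step 1: the edits of $\mu_2$ cover the target.* Let $U_x=\{y:\pi_\star(y\mid x)>C_1\mu_2(y\mid x)\}$. Lemma 5 gives $\mathbb E_x\,\mu_1q(U_x)\le12/C_1$. Call $x$ *regular* if $\mu_1q(U_x)\le\gamma/2$. The other contexts have probability at most $24/(\gamma C_1)$.

Fix a regular $x$ and any response $z$. The law $\mu_1q$ is an average of rows of $q$, so it is within total variation $1-\gamma$ of $q(\cdot\mid z)$. Hence $q(\mathcal Y\setminus U_x\mid z)\ge\gamma/2$. Balance lets us reverse these transitions:

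$$\mu_2q(z)\ge\frac1{C_1}\sum_{y\notin U_x}\pi_\star(y)q(z\mid y)=\frac{\pi_\star(z)}{C_1}\,q(\mathcal Y\setminus U_x\mid z)\ge\frac\gamma{2C_1}\pi_\star(z).$$

*Step 2: $\mu_3$ covers the target.* By Lemma 5, the event $\pi_\star>C_2\mu_3$ has probability at most $12/C_2$ under $\mu_2q$. Combining this with Step 1,

$$\Pr_{x\sim\rho,\,y\sim\pi_\star}(\pi_\star>C_2\mu_3)\le\frac{24}{\gamma C_1}+\frac{2C_1}\gamma\cdot\frac{12}{C_2}=\alpha.$$

*Step 3: selection.* Let $g=\mathbf 1_A(y')-\mathbf 1_A(y)-1\in[-2,0]$. Changing measure from $\mu_3$ to $\pi$ gives

$$\mathbb EZ(\pi,\pi')=1+\mathbb E_{x\sim\rho,\,y\sim\pi,\,y'\sim q}\big[g\,\mathbf 1\{\pi(y)\le C_2\mu_3(y)\}\big].$$

It follows that

$$0\le\mathbb EZ(\pi,\pi')-\mathbb E_x\big[\pi q(A)-\pi(A)\big]\le2\Pr_{x\sim\rho,\,y\sim\pi}(\pi>C_2\mu_3).$$

By stationarity and Step 2, $\mathbb EZ(\pi_\star,\pi')\le2\alpha$ for every $\pi'$. For any $\pi$ and $\pi'=\pi_\star$, inequality (4) gives

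$$\pi q(A)-\pi(A)=(\pi_\star-\pi)(A)-(\pi_\star q-\pi q)(A)\ge\gamma\|\pi-\pi_\star\|_{\rm TV}.$$

So $\mathbb EZ(\pi,\pi_\star)\ge\gamma D(\pi,\pi_\star)$.

We have $|Z-1|\le2C_2$ and $\mathbb E(Z-1)^2\le4C_2$. By Bernstein's inequality, all $N^2$ empirical averages are within $\alpha$ of their means for a suitable $n=O(C_2\alpha^{-2}\log(2N/\delta))$. This is the stated batch size, and it also suffices for Lemma 5. Finally,

$$\gamma D(\hat\pi,\pi_\star)\le\max_{\pi'}\hat Z(\hat\pi,\pi')+\alpha\le\max_{\pi'}\hat Z(\pi_\star,\pi')+\alpha\le4\alpha=\gamma\epsilon.\qquad∎$$

**Proof of Theorem 4(b).** *The instances.* Take one context, $\mathcal Y=[M]\sqcup([M]\times\{0,1\})$, and uniform $\pi_{\rm ref}$. Every nonempty edit costs $c_{\max}$. An instance is a triple $(u,v,\theta)\in[M]^2\times\{\frac12,\frac34\}$. Let $V=\{v\}\times\{0,1\}$, and call the $J=3M-3$ responses outside $\{u\}\cup V$ *poor*.

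Put $a=e^{-3B/4}=1/(60M)$ and $s=(\frac14-Ja)/2\in[\frac1{10},\frac18]$. The user behaves as follows.

- A poor draft is always edited to $u$.
- The draft $u$ is edited to each poor response with probability $a$, and to each element of $V$ with probability $s$. It is kept with probability $3/4$.
- A draft in $V$ is edited to $u$ with probability $s/\theta\le\frac14$, and to the other element of $V$ with probability $\frac14+\frac1B\log\frac1\theta-\frac s\theta$. Otherwise it is kept.

Then $e^{-c(y)/\beta}$ is proportional to $1$ at $u$, to $\theta$ on $V$, and to $a$ on poor responses. These weights satisfy balance. The mode is $u$, and every draft leads to $u$ with probability at least $2/15>1/8$. So each instance lies in the original model, with $\Pi$ the set of the $2M^2$ targets.

We have $\pi_\star(u)=1/(1+2\theta+Ja)$, and $Ja\le1/20$. Its values for the two choices of $\theta$ differ by more than $0.09$. Hence no output is within $1/25$ of both targets.

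*Indistinguishability.* Draw $(u,v,\theta)$ uniformly. Consider a modified run in which every draft of the first deployment is edited to $u$. In its second deployment, drafts in $V$ are edited to $u$ and other drafts follow $q$. This run does not depend on $\theta$, so it succeeds with probability at most $1/2$.

The true and modified runs can be coupled to agree until a first-deployment draft lies in $\{u\}\cup V$ or a second-deployment draft lies in $V$. In the modified run, the first policy is independent of $(u,v)$ and the second is independent of $v$. So each draft causes this event with probability at most $1/M$. The true success probability is at most $1/2+2n/M$, which forces $n\ge M/12$. ∎

**Costs and comparisons.** In these instances every poor draft costs $c_{\max}$, and a Bradley–Terry comparison of two poor responses is a fair coin. Such feedback is independent of the instance until a response in $\{u\}\cup V$ is submitted. By the same coupling, an agent that submits $n$ responses has an output independent of the instance, except with probability $n/M$. Success requires $\hat\pi(u)\ge1/3$, which holds for at most three values of $u$. So the agent succeeds with probability at most $(n+3)/M$.

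### A.6 Deployments without Balance

**Proof of Theorem 5(a).** Write $\bar L(\mu)=\mathbb E_xL(\mu,\pi_\star)$ and $\alpha=\gamma\epsilon^2$. We show that one deployment of a policy $\mu$ yields a policy $\nu$ with

$$\bar L(\nu)\le(1-\gamma)\bar L(\mu)+\alpha.\tag{9}$$

Run Algorithm 1 over the logged data with $\eta=\alpha/16$, and call its policies $\nu_i$. At step $i$, keep the logged edit $y_i'$, but replace the logged draft by a fresh sample from $\nu_i(\cdot\mid x_i)$. This needs no further interaction, and Lemma 2 still applies.

By (6) with $p=\mu q$ and $p'=\pi=\pi_\star$, applied at $\nu_i$,

$$\mathbb E_iG_i(\pi_\star)\ge\tfrac14\big(\bar L(\nu_i)-\bar L(\mu q)\big).$$

Since $(1+\eta G)^{-1}\le1-\eta G+2\eta^2$, Lemma 1 applies with $a_i=\mathbb E_iG_i(\pi_\star)-2\eta$. Take $n\ge128\alpha^{-2}\log(NK/\delta)$. With probability at least $1-\delta/K$,

$$\frac1n\sum_i\bar L(\nu_i)-\bar L(\mu q)\le8\eta+\frac{4\log(NK/\delta)}{\eta n}\le\alpha.$$

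Convexity and (4) give (9) for $\nu=\frac1n\sum_i\nu_i$.

Iterating $K$ times gives $\bar L(\hat\pi)\le2(1-\gamma)^K+\alpha/\gamma\le2\epsilon^2$. Hence $D(\hat\pi,\pi_\star)^2\le\bar L(\hat\pi)/2\le\epsilon^2$. ∎

**Proof of Theorem 5(b).** Take one context and $\mathcal Y=\{v_0\}\sqcup([K+1]\times[M])$. An instance $j\in[M]^{K+1}$ defines a path $v_0,v_1,\dots,v_{K+1}$ with $v_l=(l,j_l)$.

Drafts off the path are edited to $v_0$. The draft $v_l$ goes to $v_0$ with probability $\gamma$, and otherwise to $v_{\min(l+1,K+1)}$. Every row puts mass at least $\gamma$ on $v_0$, so Assumption 2 holds. The stationary law is

$$\pi_\star(v_l)=\gamma(1-\gamma)^l\quad(l\le K),\qquad\pi_\star(v_{K+1})=(1-\gamma)^{K+1}\ge2\epsilon.$$

Let $\Pi$ consist of these laws, and draw $j$ uniformly.

Consider a modified run in which deployment $k$ treats every $v_l$ with $l\ge k$ as off the path. By induction, its $k$-th policy depends on $j$ only through $j_1,\dots,j_{k-1}$. Each draft of deployment $k$ therefore lies in $\{v_l:l\ge k\}$ with probability at most $1/M$. So the true and modified runs can be coupled to agree except with probability $Kn/M$.

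The output of the modified run is independent of $j_{K+1}$, so $\mathbb E\,\hat\pi(v_{K+1})\le1/M$. Success requires $\hat\pi(v_{K+1})\ge\epsilon$, which has probability at most $1/(\epsilon M)$ by Markov's inequality. ∎

## Appendix B. Related Work

**Theory of edits, rewards and preferences.** The Markov model of the user, the balance equation and the contraction viewpoint are due to Misra et al. [1]. Their $\tilde O(\sqrt T)$ bound is the only earlier online guarantee we know for this model. For KL-regularized learning from rewards or preferences, polylogarithmic regret is known with a factor of the eluder dimension [11] or a factor exponential in $1/\beta$ [12]. Theorem 2 has neither factor and no dependence on $T$. Kim et al. [13] show that on-policy preference learning improves its own coverage across batches, with batch sizes that depend on coverage.

**Learning from corrections.** Coactive learning [14] assumes that feedback improves the utility of a draft. Fast rates are known for linear utilities with near-optimal corrections [15] and for finite reward classes with good demonstrations [16]. In our setting an individual edit may make a draft worse, and progress comes from stationarity and mixing. Playing a central hypothesis so that every correction is informative appears in the weighted-median method of [17] and the weighted voting of [16]. Lemma 2 is a version of that idea for distributions. Liu et al. [18] obtain an agnostic Hellinger guarantee for distillation when the teacher's probabilities are observed.

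**Tools.** The update (2) is from [4]. The identity $\mathbb Ee^{-G}=1$ comes from statistical physics [8], and deriving a variance bound from such an identity is standard in the theory of fast rates [9]. Bounded transforms of likelihood ratios underlie ρ-estimation [19], and (5) is the least-squares discriminator identity used in [20]. The step that proves (9) is an analogue, for triangular discrimination, of the improper density estimator of [21]. Lemma 5 is a doubling argument for a quantity close to the coverage profile of [22]. The sets $A$ in Algorithm 3 are the Scheffé sets of minimum-distance estimation [23].
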